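# The Optimal Sample Exponent for Learning Smooth Single-Index Models in Gaussian Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study regression in which the response is a noisy, unknown function $g$ of one unknown projection of $p$ Gaussian covariates. Under the conditions $\mathbb E g''^2\le R^2$ and $\mathbb E g'^2\ge\mu$, Dudeja and Hsu recover the projection to error $\epsilon$ from $\tilde O(p^{2\kappa}+p/\epsilon^2)$ samples, where $\kappa=R^2/\mu$. Later work on the generative exponent brings the exponent of $p$ down to about $\kappa/2$. We show that the right exponent is $\kappa/4+O(1)$. A nearly linear time procedure needs only $O(p^{\kappa/4+5}+p/\epsilon^2)$ samples, uniformly over the class of links, and $O(p/\epsilon^2)$ samples when $\kappa\le6$. Conversely, for all large $\kappa$ we construct a smooth bounded link for which efficient statistical query algorithms need sample size $p^{\kappa/4-1}$. Both results come from determining the largest generative exponent in the class up to an additive constant.

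**Keywords:** Single-index models, generative exponent, statistical queries, Gaussian quadrature.

## 1. Introduction

Let $(x_1,y_1),\dots,(x_n,y_n)$ be independent draws from the model
$$x\sim\mathcal N(0,I_p),\qquad \xi\sim\mathcal N(0,\sigma^2),\qquad y=g(\langle u^\star,x\rangle)+\xi,\qquad \xi\perp\!\!\!\perp x. \tag{1}$$
The task is to estimate the unit vector $u^\star$ up to sign. All that is known about the link $g$ is an upper bound $R^2$ on its mean squared second derivative and a lower bound $\mu$ on its mean squared first derivative. Put $\kappa=R^2/\mu$.

Dudeja and Hsu (2018, Theorem 14 and Remark 15) give an efficient procedure with sample size $\tilde O(p^{2\kappa}+p/\epsilon^2)$. They ask whether the dependence on $p$ can be made linear, perhaps by transforming the response.

Damian et al. (2024) later showed that an individual link costs $p^{\max(1,\mathrm{GE}(g)/2)}$ samples, where $\mathrm{GE}(g)$ is its *generative exponent*. This leaves two questions about the class of smooth links:

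1. How large can $\mathrm{GE}(g)$ be for a given $\kappa$? The best upper bound we can extract from earlier work is $\lfloor\kappa\rfloor+1$, and the known examples with large generative exponent come with no bound on $\kappa$.
2. Does one sample size work for the whole class? The constants in link-by-link guarantees blow up when the relevant coefficient is close to zero.

We answer both. Let $K(\kappa)$ be the largest generative exponent compatible with $\kappa$.

1. We prove $K(\kappa)=\kappa/2+O(1)$ (Corollary 6). The upper bound (Theorem 3) and the matching construction (Theorem 5) are the main new ingredients.
2. We learn every link in the class from $O(p^{K(\kappa)/2}+p/\epsilon^2)$ samples (Theorem 10). There are no logarithmic factors, the link may be unbounded, and the constant does not depend on the link.
3. The exponent $K(\kappa)/2$ is optimal for statistical query algorithms (Corollary 13). The question of Dudeja and Hsu has a positive answer for $\kappa\le6$ and, for these algorithms, a negative answer for $\kappa\ge47/5$.

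| Result | Exponent of $p$ |
|---|---|
| Dudeja and Hsu (2018) | $2\kappa$ |
| Damian et al. (2024), using $\mathrm{GE}\le\lfloor\kappa\rfloor+1$ | $\max\{1,(\lfloor\kappa\rfloor+1)/2\}$ |
| This paper, every $\kappa$ | at most $\max\{1,\min(\lceil\kappa\rceil/2-2,\ \kappa/4+5)\}$ |
| This paper, large $\kappa$ | between $\kappa/4-1$ and $\kappa/4+2$ |

The improvement is strict for every $\kappa\ge2$, that is, whenever the previous exponent exceeds one.

### 1.1. Related Work

**Harmonics of the Response:** The degree of the first non-zero Hermite coefficient of $g$ governs the procedure of Dudeja and Hsu (2018), online gradient descent (Ben Arous et al., 2021) and smoothed gradient descent (Damian et al., 2023). This degree can equal $\kappa+1$, as it does for Hermite polynomials. Reaching the exponent $\kappa/4$ therefore requires more than the harmonics of $y$.

**Transforming the Response:** Preprocessing the response is used by Mondelli and Montanari (2018) for phase retrieval and by Chen and Meka (2020) for polynomial links. Damian et al. (2024) define the generative exponent, prove statistical query and low-degree lower bounds in terms of it, and match them with a partial trace estimator based on Hopkins et al. (2016). Damian et al. (2025) treat unknown multi-index links, and Joshi et al. (2025) treat spherically symmetric covariates. Our Algorithm 1 is a version of the partial trace estimator. We claim no new rate for a link whose generative exponent is already known.

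**Hard Links:** Damian et al. (2024, Theorem 5.1) build smooth links of every generative exponent by moving the endpoints of level sets so that their moments stay matched. Periodic links of growing frequency are hard as well (Song et al., 2021; Diakonikolas et al., 2023), but their level sets match Gaussian moments only approximately. For fixed $\kappa$ and growing $p$ we need exact matching, at essentially the lowest possible frequency.

**Orthogonal Polynomials:** Lemma 4 is a form of the Chebyshev–Markov–Stieltjes separation theorem, and the phase in our construction is the Bernstein–Szegő phase of a truncated Gaussian weight (see Szegő, 1975). We truncate just outside the Mhaskar–Rakhmanov–Saff interval (see Lubinsky, 2007).

### 1.2. Assumptions

Let $z\sim\mathcal N(0,1)$. A *link* is a non-constant $C^1$ function $g$ such that $g'$ is locally absolutely continuous and $g(z),g'(z),g''(z)$ are square integrable. The class $\mathcal G(R,\mu)$, for $\mu>0$, consists of the links that satisfy the following.

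**Assumption 1 (Normalization)** $\mathbb E g(z)^2=1$.

**Assumption 2 (Smoothness)** $\mathbb E g''(z)^2\le R^2$.

**Assumption 3 (Minimum Signal Strength)** $\mathbb E g'(z)^2\ge\mu$.

**Remark 1** *These are the assumptions of Dudeja and Hsu (2018) with boundedness removed. The hard links that we construct are bounded and $C^\infty$, so they satisfy all of the original assumptions.*

### 1.3. Notation

**Notation for Hermite Polynomials:** We write $\gamma$ and $\gamma_p$ for the standard Gaussian densities on $\mathbb R$ and $\mathbb R^p$, and $H_l$ for the orthonormal Hermite polynomials. If $g=\sum_l\hat g_lH_l$, then
$$\mathbb Eg'^2=\sum_l l\,\hat g_l^2,\qquad \mathbb Eg''^2=\sum_l l(l-1)\hat g_l^2. \tag{2}$$
We put $\kappa(g)=\mathbb Eg''^2/\mathbb Eg'^2$. Every $g\in\mathcal G(R,\mu)$ has $\kappa(g)\le\kappa$.

**Notation for Vectors and Samples:** Throughout, $p\ge2$. Norms of vectors are Euclidean, and norms of matrices are operator norms. We write $\mathrm{unit}(v)=v/\|v\|$, with $\mathrm{unit}(0)$ an arbitrary unit vector, and $d(u,v)=\min(\|u-v\|,\|u+v\|)$. The average over a data set $\mathcal S$ is $\hat{\mathbb E}_{\mathcal S}$.

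**Outline:** Section 2 determines $K(\kappa)$ up to an additive constant. Section 3 gives the procedure and Section 4 the lower bound. Section 5 lists what remains open. The proofs are in the appendices.

## 2. Generative Exponents of Smooth Link Functions

**Definition 2 (Generative Exponent; Damian et al., 2024)** *$\mathrm{GE}(g)$ is the least $l\ge1$ for which $\mathbb E[H_l(z)\mid g(z)]$ is not almost surely zero.*

Thus $\mathrm{GE}(g)>m$ means that, given any event $\{g(z)\in B\}$ of positive probability, $z$ still has the first $m$ Gaussian moments. We define
$$K(\kappa)=\max\{\mathrm{GE}(g): g\text{ is a link and }\kappa(g)\le\kappa\}.$$

Since $\hat g_l=0$ for $1\le l<\mathrm{GE}(g)$, Equation (2) gives
$$\kappa(g)\ge\mathrm{GE}(g)-1. \tag{3}$$
Our first result doubles the leading term.

**Theorem 3** *Let $g$ be a link and $r\ge0$ an integer.*

1. *If $\mathrm{GE}(g)\ge3$, then $\kappa(g)>\mathrm{GE}(g)+3$.*
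2. *If $\mathrm{GE}(g)>2r$, then $\kappa(g)\ge4r-16$. If also $r$ exceeds an absolute constant, then $\kappa(g)\ge4r-3$.*

The reason is that matching moments forces $g$ to return to each of its values frequently.

**Lemma 4** *Let $r\ge1$ and $\mathrm{GE}(g)>2r$. Call an interval $[\alpha,\beta]$ long if*
$$(\beta-\alpha)^2\big(4r+2-\max(\alpha^2,\beta^2)\big)\ge4\pi^2.$$
*Then $g$ takes each of its values on $[-1,1]$ and on every long interval. In particular, $g$ is bounded and attains its maximum.*

Near the origin, consecutive global maxima are therefore at most about $\pi/\sqrt r$ apart. Between two of them, $g'$ vanishes at both ends and also has integral zero. It must complete a full oscillation there, which gives squared frequency $4r$. The next result shows that this frequency is attained.

**Theorem 5** *For every sufficiently large integer $k$ there is a $C^\infty$ link $g:\mathbb R\to[-1,1]$ with $\mathrm{GE}(g)\ge k$ and $\kappa(g)\le2k+2$.*

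The construction starts from a cosine with local frequency close to $\sqrt{2k-z^2}$. Its level sets match $k-1$ moments up to an error smaller than any power of $k$. A small change of variable then removes the error from all level sets at once.

**Corollary 6** *For every $\kappa\ge0$,*
$$K(\kappa)\le\max\{2,\ \min(\lceil\kappa\rceil-4,\ \kappa/2+10)\}.$$
*For all sufficiently large $\kappa$, we have $\kappa/2-2<K(\kappa)\le\kappa/2+4$.*

This follows from Theorem 3 with $r=\lceil\mathrm{GE}(g)/2\rceil-1$ and Theorem 5 with $k=\lfloor\kappa/2\rfloor-1$.

**Remark 7 (Small $\kappa$)** *We have $K(6)\le2$ and $K(47/5)\ge4$. For the second claim, take $g=z^2e^{-z^2}$, which has generative exponent $4$ (Damian et al., 2024, Section 2). Direct integration gives $\mathbb Eg'^2=8/(25\sqrt5)$ and $\mathbb Eg''^2=376/(125\sqrt5)$.*

## 3. Learning the Index Vector from Finite Samples

Fix an enumeration $t_1,t_2,\dots$ of the positive rationals. Let $\mathcal T_J$ consist of the maps $y\mapsto\cos(t_jy)$ and $y\mapsto\sin(t_jy)$ for $j\le J$. For a transformation $T$, put
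$$b_{T,l}=\mathbb E[T(y)H_l(\langle u^\star,x\rangle)].$$

**Lemma 8 (Existence of a good transformation)** *There are $J_0$ and $c_0>0$, depending only on $R,\mu,\sigma$, such that every $g\in\mathcal G(R,\mu)$ has $|b_{T,l}|\ge c_0$ for some $T\in\mathcal T_{J_0}$ and $1\le l\le K(\kappa)$.*

To turn such a pair $(T,l)$ into an estimate, we use the partial traces
$$W_{2j+1}=-\frac{\nabla\Delta^j\gamma_p}{\gamma_p}\in\mathbb R^p,\qquad W_{2j+2}=\frac{\nabla^2\Delta^j\gamma_p}{\gamma_p}\in\mathbb R^{p\times p},$$
and the update direction
$$G_l(v,x)=H_{l-1}(\langle v,x\rangle)\,x-H_{l-1}'(\langle v,x\rangle)\,v.$$
The vector $W_{2j+1}(x)$ is a multiple of $x$, and $W_{2j+2}(x)$ is a combination of $xx^T$ and $I_p$. The coefficients are polynomials in $\|x\|^2$, so each product below costs $O(p)$ operations per sample.

> **Algorithm 1** Rough-Estimate$(\mathcal S,T,l)$, with $m=|\mathcal S|$
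>
> 1. If $l$ is even, let $M=\hat{\mathbb E}_{\mathcal S}[T(y)W_l(x)]$, draw $w\sim\mathcal N(0,I_p)$, and **return** $\mathrm{unit}(M^{\lceil\ln m\rceil}w)$.
> 2. Otherwise let $t_*=0$ if $l=1$, and $t_*=\lceil\log_4p^{1/4}\rceil$ if $l\ge3$.
> 3. Take disjoint batches $\mathcal S_0,\dots,\mathcal S_{t_*}\subset\mathcal S$ with $|\mathcal S_t|=\lfloor m2^{-t-1}\rfloor$.
> 4. Let $v_0=\mathrm{unit}(\hat{\mathbb E}_{\mathcal S_0}[T(y)W_l(x)])$.
> 5. For $1\le t\le t_*$, let $v_t=\mathrm{unit}(\hat{\mathbb E}_{\mathcal S_t}[T(y)G_l(v_{t-1},x)])$.
> 6. **Return** $v_{t_*}$.

**Lemma 9** *There is a constant $C_l$, depending only on $l$, with the following property. If $|T|\le1$ and $m\ge C_l\,p^{\max(1,l/2)}/b_{T,l}^2$, then the output $v$ of Algorithm 1 satisfies $|\langle v,u^\star\rangle|\ge1/3$ with probability at least $0.98$.*

The good pair is unknown. As Dudeja and Hsu (2018) do for the degree, we try all candidates and choose among them on held-out data.

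> **Algorithm 2** Learn-Index$(\mathcal S,\kappa)$, with $n=|\mathcal S|$
>
> 1. Take disjoint parts $\mathcal A,\mathcal B,\mathcal C\subset\mathcal S$ of size $m=\lfloor n/3\rfloor$. Let $J=\lceil\ln m\rceil$ and $L=\lfloor\kappa/2\rfloor+10$.
> 2. For $T\in\mathcal T_J$ and $1\le l\le L$, let $v_{T,l}=$ Rough-Estimate$(\mathcal A,T,l)$.
> 3. Choose the pair $(T,l)$ that maximizes $|\hat{\mathbb E}_{\mathcal B}[T(y)H_l(\langle v_{T,l},x\rangle)]|$.
> 4. **Return** $\hat u=\mathrm{unit}(\hat{\mathbb E}_{\mathcal C}[T(y)G_l(v_{T,l},x)])$.

**Theorem 10 (Main Theorem)** *There is a constant $C=C(R,\mu,\sigma)$ such that the following holds for all $g\in\mathcal G(R,\mu)$, all unit vectors $u^\star$ and all $\epsilon\in(0,1)$. If*
$$n\ge C\big(p^{K(\kappa)/2}+p/\epsilon^2\big),$$
*then Algorithm 2 returns $\hat u$ with $d(\hat u,u^\star)\le\epsilon$ with probability at least $0.9$. It uses $O_\kappa(np\ln^2n)$ operations. In particular, after adjusting $C$, it suffices to have*
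$$n\ge C\big(p^{\frac{R^2}{4\mu}+5}+p/\epsilon^2\big),$$
*and $n\ge Cp/\epsilon^2$ suffices when $R^2\le6\mu$. For $\delta\le1/2$, the success probability can be raised to $1-\delta$ with $O(\ln(1/\delta))$ times as many samples.*

**Remark 11** *The constant $C$ comes from a compactness argument. Unlike Dudeja and Hsu (2018), we have no formula for it. The algorithm does not use $C$ or $\sigma$.*

## 4. Lower Bounds for Statistical Query Algorithms

A statistical query algorithm sees the distribution only through the oracle $\mathrm{VSTAT}(n)$ of Feldman et al. (2017), which models a sample of size $n$. Given a function $\phi(x,y)\in[0,1]$ with mean $q$, the oracle may return any number within $\max(1/n,\sqrt{q(1-q)/n})$ of $q$.

The next theorem is a version of the lower bound of Damian et al. (2024). We include a short proof for completeness.

**Theorem 12** *Let $\sigma>0$ and let $g$ be a bounded link with $\mathrm{GE}(g)\ge k$. There is $c=c(g,k,\sigma)>0$ such that the following holds for $p\ge32$, $Q\ge2$ and uniformly random $u^\star$. If $n\le c\,(p/\ln Q)^{k/2}$, then there is a valid $\mathrm{VSTAT}(n)$ oracle against which any algorithm making $Q$ queries outputs a unit vector $\hat u$ with $|\langle\hat u,u^\star\rangle|\ge1/2$ with probability at most $1/4$. This holds even if $g$ is known.*

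**Corollary 13** *In each case below, provided $\mu\le k$, the class $\mathcal G(R,\mu)$ contains a link to which Theorem 12 applies:*

1. *$k=K(\kappa)$, whenever $K(\kappa)\ge3$;*
2. *$k=\lfloor\kappa/2\rfloor-1$, for sufficiently large $\kappa$;*
3. *$k=4$, for $\kappa\ge47/5$.*

*In the last two cases the link is $C^\infty$.*

The condition $\mu\le k$ only concerns the scale of the link. By the first case, polynomially many queries cannot improve the exponent in Theorem 10. By the second, they require $n\ge p^{\kappa/4-1}$ for large $p$.

## 5. Conclusion and Future Work

The worst smooth link costs $p^{R^2/(4\mu)+O(1)}$ samples. The upper bound is unconditional, and the lower bound holds for statistical query algorithms. Transforming the response halves the worst-case exponent, and within this model nothing does better.

We have not found the exact value of $K(\kappa)$. In particular, the threshold for linear sample size is only located between $6$ and $47/5$. An explicit constant in Theorem 10 and the sharp exponent for multi-index models also remain open.

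## Appendix A. Missing Proofs from Section 2

Auxiliary notation is local to each subsection.

### A.1. Proof of Lemma 4

Let $\nu$ be a probability measure with the first $2r$ Gaussian moments, and let $[\alpha,\beta]$ be long. We first show that $\nu([\alpha,\beta])>0$.

The function $\psi=H_re^{-z^2/4}$ solves $\psi''+Q\psi=0$ with $Q=r+\frac12-\frac{z^2}4$. Let $\omega>0$ be given by $\omega^2=\min_{[\alpha,\beta]}Q$, so that $\omega(\beta-\alpha)\ge\pi$. Let $\tau$ be a continuous polar angle of the non-zero vector $(\omega\psi,-\psi')$. On $[\alpha,\beta]$,
$$\tau'=\omega\,\frac{\psi'^2+Q\psi^2}{\psi'^2+\omega^2\psi^2}\ge\omega .$$
Hence $\tau(\beta')=\tau(\alpha)+\pi$ for some $\beta'\in(\alpha,\beta]$.

We claim that some non-zero $P\in\mathrm{span}(H_r,H_{r+1})$ vanishes at $\alpha$ and at a point $s\in(\alpha,\beta]$. If $H_r(\alpha)=0$, take $P=H_r$ and $s=\beta'$. Otherwise consider
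$$X=\sqrt{r+1}\,\frac{H_{r+1}}{H_r}=z-\frac{H_r'}{H_r}=\frac z2+\omega\tan\tau .$$
This function has exactly one pole in $(\alpha,\beta')$, and tends to $-\infty$ as the pole is approached from the right. Also $X(\beta')>X(\alpha)$. So $X(s)=X(\alpha)$ for some $s$ between the pole and $\beta'$, and we take $P=\sqrt{r+1}H_{r+1}-X(\alpha)H_r$.

Write $P=(z-\alpha)(z-s)q$, where $q\ne0$ and $\deg q\le r-1$. By moment matching and orthogonality,
$$\int(z-\alpha)(z-s)q^2\,d\nu=\mathbb E[Pq]=0,\qquad \int q^2\,d\nu=\mathbb Eq^2>0 .$$
This is impossible if $\nu([\alpha,s])=0$. We also have $\nu([-1,1])>0$, because $\nu$ has second moment one.

Now let $y$ be a value of $g$ and let $\eta>0$. The open set $\{|g-y|<\eta\}$ has positive probability, and the law of $z$ given this set has the first $2r$ Gaussian moments. So the set meets $[\alpha,\beta]$ and $[-1,1]$. Let $\eta\to0$ and use compactness. ∎

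### A.2. Proof of Theorem 3

We may assume $\mathbb Eg=0$ and $\mathbb Eg^2=1$. The integrations by parts below hold for polynomials. They extend to links by truncating the Hermite expansion, since $\mathbb E[z^2h^2]\le C(\mathbb Eh^2+\mathbb Eh'^2)$.

**Part 1.** Let $k=\mathrm{GE}(g)\ge3$. Then $g$ is bounded, $\mathbb E[(z^2-1)g^2]=0$, and $\hat g_l=0$ for $l<k$. Put $c_l=\sqrt l\,\hat g_l$. The three-term recurrence gives
$$\mathbb E[(z^2-1)g^2]=2\sum_{l\ge k}c_l^2+2\sum_{l\ge k}\sqrt{\tfrac{l+1}l}\,c_lc_{l+2}.$$
Adding ten times this zero quantity to the expression from (2),
$$\mathbb Eg''^2-(k+3)\mathbb Eg'^2=\sum_{l\ge k}(l-k+16)c_l^2+20\sum_{l\ge k}\sqrt{\tfrac{l+1}l}\,c_lc_{l+2}.$$

Let $(e_0,\dots,e_4)=(15.9,\,9.6,\,7.4,\,6.5,\,6.9)$, and $e_j=10$ for $j\ge5$. With $j=\lfloor(l-k)/2\rfloor$, use
$$20\sqrt{\tfrac{l+1}l}\,|c_lc_{l+2}|\le e_jc_l^2+\frac{100(l+1)}{l\,e_j}c_{l+2}^2 .$$
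Since $l\ge2j+3$, the total amount subtracted from the coefficient of $c_l^2$ is $e_0$ if $j=0$, and otherwise at most
$$e_j+\frac{100(2j+2)}{(2j+1)e_{j-1}} .$$
For $j=0,\dots,5$ these amounts are at most $15.9$, $17.99$, $19.9$, $21.95$, $23.995$ and $25.82$. For $j\ge6$ they are below $21$. Each is strictly less than $16+2j\le l-k+16$. Hence $\kappa(g)>k+3$.

**Part 2.** For $r\le8$, (3) gives $\kappa(g)\ge2r\ge4r-16$. So assume $r\ge9$. We may also assume $\kappa(g)\le4r+1$. Put
$$\Lambda=4r+2,\qquad \ell_0=\frac{2\pi}{\sqrt{2r+1}},\qquad D=\mathbb Eg'^2,\qquad\phi=g'\sqrt\gamma .$$
Integration by parts gives
$$D=\int\phi^2,\qquad \mathbb Eg''^2=\int\phi'^2+\int\Big(\frac{z^2}4-\frac12\Big)\phi^2. \tag{4}$$

*Step 1: between consecutive maxima.* By Lemma 4, $g$ attains its maximum, and $\phi=0$ wherever it does. Let $I$ be a component of $\{g<\max g\}$. We claim that
$$\int_I\phi'^2\ge\int_I\big(\Lambda-2(|z|+\ell_0)^2\big)\phi^2. \tag{5}$$

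This is trivial unless some $z_0\in I$ has $(|z_0|+\ell_0)^2<\Lambda/2$. In that case every closed interval of length $\ell_0$ containing $z_0$ is long. Since $I$ contains no long interval, $I=(\alpha,\beta)$ has length $\ell\le\ell_0$. For the same reason, $(2\pi/\ell)^2\ge\Lambda-m^2$, where $m=\max(|\alpha|,|\beta|)$.

Work in $L^2(I,dz)$. Let $e$ be the positive constant function of norm one, and let $\rho$ be the positive multiple of $\gamma^{-1/2}$ of norm one. Since $g(\alpha)=g(\beta)$, we have $\langle\phi,\rho\rangle=0$. Also $|\rho'|\le m\rho/2$. Bessel's inequality and the Poincaré inequality on $I$ give
$$\frac{\langle\phi,e\rangle^2}{\|\phi\|^2}\le1-\langle\rho,e\rangle^2\le\frac{\ell^2}{\pi^2}\|\rho'\|^2\le\Big(\frac{\ell m}{2\pi}\Big)^2 .$$
Since $\phi(\alpha)=\phi(\beta)$, Wirtinger's inequality for periodic functions gives
$$\|\phi'\|^2\ge\Big(\frac{2\pi}\ell\Big)^2\big(\|\phi\|^2-\langle\phi,e\rangle^2\big)\ge(\Lambda-2m^2)\|\phi\|^2 .$$
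As $m\le|z|+\ell_0$ for all $z\in I$, this proves (5).

*Step 2: the derivative is concentrated near the origin.* Let $\mathcal Lh=-h''+zh'$ and $w=z^2-1$, so that $\mathcal Lw=2w$. Integration by parts gives
$$\mathbb E[wg'^2]=\mathbb E[wg\,\mathcal Lg]-\mathbb E[wg^2].$$
Since $\mathrm{GE}(g)>4$, we have $\mathbb E[wg^2]=0$ and $\mathbb E[w^2g^2]=2$. Therefore
$$\mathbb E[wg'^2]=\mathbb E[wg(\mathcal Lg-Dg)]\le\sqrt{2\,\mathbb E(\mathcal Lg-Dg)^2}=\sqrt{2\big((\kappa(g)+1)D-D^2\big)} .$$
By (2), $D\ge2r+1$, so $\kappa(g)+1\le2D$. Hence
$$\int z^2\phi^2\le(1+\sqrt2)D. \tag{6}$$

*Step 3: summing.* Sum (5) over all components and substitute into (4). Using (6) and the Cauchy–Schwarz inequality,
$$\kappa(g)\ge\frac1D\int\Big(4r+\frac32-\frac74z^2-4\ell_0|z|-2\ell_0^2\Big)\phi^2\ge4r-2.73-6.22\,\ell_0-2\ell_0^2 .$$
For $r\ge9$ we have $\ell_0<1.45$, and the right side exceeds $4r-16$. Since $\ell_0\to0$, it exceeds $4r-3$ for large $r$. ∎

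### A.3. Proof of Theorem 5

Put
$$N=k+1,\qquad a=\sqrt{2N},\qquad A=a+\tfrac12,\qquad b=\tfrac12(A^2-a^2)=\tfrac a2+\tfrac18 .$$
Let $V=\{P\gamma:\deg P\le k-1\}$, a real vector space with the inner product of $L^2(dz)$.

A quantity is *negligible* if it is $O_q(a^{-q})$ for every $q$. A smooth function is *tame* if, for each $q$, its $C^q$ norm is at most a fixed power of $a$ when $a$ is large. All estimates are uniform over unit vectors $f\in V$.

**Step 1: tails of functions in $V$.** The space $V$ has as an orthonormal basis the Hermite functions $\psi_0,\dots,\psi_{k-1}$. We use the classical facts
$$|\psi_j|\le1,\qquad \psi_j''=(z^2-2j-1)\psi_j,\qquad \psi_j'=\sqrt{\tfrac j2}\,\psi_{j-1}-\sqrt{\tfrac{j+1}2}\,\psi_{j+1}.$$
Fix $q$ and let $a$ be large. For $j\le k+q$ and $|z|\ge a+\frac1{40}$ we have $z^2-2j-1\ge a/25$. The maximum principle then bounds $|\psi_j|$ by the exponential factor below, and the derivative formula gives
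$$|f^{(q)}(z)|\le(2a)^{q+1}\exp\Big(-\tfrac{\sqrt a}5\big(|z|-a-\tfrac1{40}\big)_+\Big). \tag{7}$$
So $f$ is tame. On $|z|\ge a+\frac1{20}$, each derivative of $f$ is negligible in both $L^1$ and $L^\infty$.

**Step 2: the phase.** On $[-A,A]$ write $z=-A\cos\varphi$ with $\varphi\in[0,\pi]$, and put
$$S(z)=\sqrt{A^2-z^2},\qquad\Theta(z)=N\varphi-\frac{A^2}4\sin2\varphi .$$
Differentiating in $z$ gives $\varphi'=1/S$ and $\Theta'=S-b/S$.

For $f=P\gamma\in V$ and $w=e^{i\varphi}$,
$$f(z)e^{i\Theta(z)}=h(w):=\frac{e^{-A^2/4}}{\sqrt{2\pi}}\,P\Big(-A\,\frac{w+w^{-1}}2\Big)\,w^Ne^{-A^2w^2/4}. \tag{8}$$
Since $\deg P\le N-2$, the function $h$ is entire, has real Taylor coefficients, and vanishes to order at least two at $0$. On the unit circle $|h|\le\|f\|_\infty$. So the Taylor coefficients of $h$ and $h^2$ are bounded by a power of $a$. Orthogonality of sines and of cosines on $[0,\pi]$ gives two exact identities:
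$$\int_{-A}^Af\sin\Theta\,dz=A\int_0^\pi\mathrm{Im}\,h\,\sin\varphi\,d\varphi=0,\qquad\int_{-A}^A\frac{f^2}S\cos2\Theta\,dz=\int_0^\pi\mathrm{Re}(h^2)\,d\varphi=0. \tag{9}$$

Let $I=\{|z|\le a+\frac15\}$. On $I$ we have $S^2\ge0.6a+0.21\ge6b/5$, and so $\sqrt a/8\le S/6\le\Theta'\le S$. Since $I$ has distance $0.3$ from $\pm A$, we have $|S^{(q)}|\le C_qS$ and $|(1/S)^{(q)}|\le C_q/S$ there. Thus for $j\ge0$ and $m\ge1$, the phase $\Psi=j\varphi+m\Theta$ satisfies
$$\Psi'\ge j/A+m\sqrt a/8,\qquad|\Psi^{(q+1)}|\le C_q\Psi'\qquad\text{on }I.$$
If $U$ is smooth and supported in $I$, then $q$ integrations by parts give
$$\Big|\int Ue^{i\Psi}\Big|\le C_q\,a\,\|U\|_{C^q}\,(j/A+m\sqrt a/8)^{-q}.$$
Suppose that $\|U\|_{C^q}=O_q(a^4)$ for every $q$. Summing over $j$ and integrating by parts sufficiently often, we obtain
$$\sum_{j\ge0}\Big|\int Ue^{i(j\varphi+m\Theta)}dz\Big|=O_q\big((am)^{-q}\big)\quad\text{for every }q. \tag{10}$$

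Choose smooth cutoffs $\chi,\chi_1:\mathbb R\to[0,1]$ whose derivatives are bounded independently of $a$, such that:

- $\chi=1$ on $|z|\le a+\frac1{20}$ and $\chi=0$ on $|z|\ge a+\frac1{10}$;
- $\chi_1=1$ on $|z|\le a+\frac1{10}$ and $\chi_1=0$ outside $I$.

Define $\theta:\mathbb R\to\mathbb R$ by $\theta'=\chi_1\Theta'+1-\chi_1$ and $\theta(0)=\Theta(0)-\pi/2$. Then $\theta=\Theta-\pi/2$ on the support of $\chi$. Moreover $1\le\theta'\le A$ and $\|\theta'\|_{C^q}=O_q(a)$. The inverse $\zeta=\theta^{-1}$ has a tame derivative, and $\zeta'\ge1/A$.

**Step 3: approximate orthogonality.** Put $\rho=\chi/S$, extended by zero, and
$$c_m=\int f\cos m\theta\,dz,\qquad d_m=\int f^2\rho\cos m\theta\,dz .$$
We claim that, for every $q$,
$$c_m=O_q((am)^{-q})\ \ (m\ge1),\qquad d_m=O_q((am)^{-q})\ \ (m\ge2). \tag{11}$$

The bounds on $c_1$ and $d_2$ follow from (9) and (7), since $\int_{-A}^Adz/S=\pi$.

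For $c_m$ with $m\ge2$, split $f=\chi f+(1-\chi)f$. By (8), $\chi fe^{im\Theta}=\chi\,h(e^{i\varphi})e^{i(m-1)\Theta}$. Expand $h$ in its Taylor series and apply (10) with $U=\chi$. In the integral of $(1-\chi)f$, substitute $z=\zeta(t)$. It becomes the cosine transform at $m$ of a function all of whose derivatives have negligible $L^1$ norm, by (7). This gives the bound.

For $d_m$ with $m\ge3$, write $\rho f^2e^{im\Theta}=\rho\,h^2e^{i(m-2)\Theta}$ and apply (10) with $U=\rho$. This proves (11).

Finally, (7) and $S\le A$ give $d_0\ge(1-o(1))/A$.

**Step 4: the error of the level sets of $\cos\theta$.** For a Schwartz function $U$, Poisson summation gives
$$\sum_{j\in\mathbb Z}\big[U(2\pi j+s)+U(2\pi j-s)\big]=\frac1\pi\int U+\frac2\pi\sum_{m\ge1}\cos ms\int U(t)\cos mt\,dt. \tag{12}$$
Write $\tilde f=f\circ\zeta$. Apply (12) to $U=\tilde f\zeta'$ and integrate from $0$ to $s$:
$$\sum_j\int_{\zeta(2\pi j-s)}^{\zeta(2\pi j+s)}f=\frac s\pi\int f+e_f(s)\sin s,\qquad e_f(s)=\frac2\pi\sum_{m\ge1}\frac{c_m}m\,\frac{\sin ms}{\sin s}. \tag{13}$$
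The trigonometric polynomial $\sin ms/\sin s$ has $C^q$ norm $O_q(m^{q+1})$. So by (11), $e_f$ is smooth, even, $2\pi$-periodic and negligible in every $C^q$ norm. It is also linear in $f$.

**Step 5: directions in which to move the endpoints.** For smooth $U$ supported in an interval of length $O(a^2)$, define
$$\mathcal DU(s)=\frac1{\sin s}\sum_j\big[U(2\pi j+s)-U(2\pi j-s)\big].$$
The sum is odd and $2\pi$-periodic, so it vanishes at all multiples of $\pi$. Hence $\mathcal DU$ is smooth, even and $2\pi$-periodic, and $\|\mathcal DU\|_{C^q}\le C_qa^2\|U\|_{C^{q+1}}$.

Let $\tilde\rho=(\rho\circ\zeta)\zeta'$, which is supported in an interval of length $O(a^2)$. For $f\in V$ define
$$v_f(t)=\tilde\rho\tilde f\sin t+\big(2\tilde\rho\tilde f'+\tilde\rho'\tilde f\big)\cos t .$$
This is linear in $f$, and tame for unit $f$. It is chosen so that
$$\tilde fv_f=Y\sin t+Y'\cos t,\qquad\text{where }Y=\tilde\rho\tilde f^2 .$$
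Let $\bar Y(s)$ be the left side of (12) for $U=Y$. Then
$$\mathcal D(\tilde fv_f)=\bar Y+\bar Y'\cot s=\frac{d_0}\pi+\frac2\pi\sum_{m\ge1}d_m\Big(\cos ms-m\cos s\,\frac{\sin ms}{\sin s}\Big).$$
The term $m=1$ vanishes identically, and the remaining sum is negligible by (11). So for large $a$,
$$\mathcal D(\tilde fv_f)(s)\ge\frac{\|f\|^2}{4A}\qquad\text{for all }s\in\mathbb R,\ f\in V. \tag{14}$$

**Step 6: exact correction.** For $s\in\mathbb R$ and $\lambda\in V$, define $E(s,\lambda)\in V$ by
$$\langle E(s,\lambda),f\rangle=e_f(s)+\mathcal DU_{f,\lambda}(s),\qquad U_{f,\lambda}(t)=\int_{\zeta(t)}^{\zeta(t)+v_\lambda(t)}f(z)\,dz .$$
The map $E$ is smooth, and it is even and $2\pi$-periodic in $s$. It has three further properties.

- On $\|\lambda\|\le1$, its derivatives of order at most three are bounded by $a^C$ for an absolute constant $C$. This follows from tameness and the bound on $\mathcal D$.
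- $E(\cdot,0)$ is negligible in $C^2$, by Step 4.
- The operator $B(s)=\partial_\lambda E(s,0)$ satisfies $\langle B(s)f,f\rangle=\mathcal D(\tilde fv_f)(s)$. By (14), $\|B(s)^{-1}\|\le4A$.

Consequently $\lambda\mapsto\lambda-B(s)^{-1}E(s,\lambda)$ maps the ball of radius $1/(8Aa^C)$ into itself and is $\frac12$-Lipschitz there. Its unique fixed point $\lambda(s)$ satisfies
$$E(s,\lambda(s))=0,\qquad\|\lambda(s)\|\le8A\|E(s,0)\|.$$
So $\lambda$ is negligible. It is even and $2\pi$-periodic by uniqueness, and smooth by the implicit function theorem.

At $(s,\lambda(s))$ we have $\|E_\lambda^{-1}\|\le8A$. The derivatives $E_s$ and $E_{ss}$ are negligible there, since they differ from their values at $(s,0)$ by at most $a^C\|\lambda(s)\|$. Therefore
$$\lambda'=-E_\lambda^{-1}E_s,\qquad\lambda''=-E_\lambda^{-1}\big(E_{ss}+2E_{s\lambda}\lambda'+E_{\lambda\lambda}[\lambda',\lambda']\big)$$
are negligible too.

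Put $Z(t)=\zeta(t)+v_{\lambda(t)}(t)$. The difference $Z-\zeta$ is compactly supported and negligible in $C^2$. Thus $Z'\ge1/(2A)$, and $Z$ is a smooth diffeomorphism of $\mathbb R$. Our link is
$$g=\cos\circ\,Z^{-1}.$$

For $s\in(0,\pi)$, the set $\{g\ge\cos s\}$ is the disjoint union of the intervals $[Z(2\pi j-s),Z(2\pi j+s)]$. Since $\lambda(2\pi j\pm s)=\lambda(s)$, Equation (13) gives
$$\int_{\{g\ge\cos s\}}f=\frac s\pi\int f+\langle E(s,\lambda(s)),f\rangle\sin s=\frac s\pi\int f .$$
For $f=H_l\gamma$ with $1\le l\le k-1$, the right side is zero. These sets generate the $\sigma$-field of $g$ and are closed under finite intersection. Hence $\mathrm{GE}(g)\ge k$.

**Step 7: the value of $\kappa(g)$.** We have $|Z^{-1}-\theta|\le A\|Z-\zeta\|_\infty$. The formulas for the first two derivatives of an inverse function then show that $Z^{-1}-\theta$ is negligible in $C^2$. The same holds for $g-g_0$, where $g_0=\cos\theta$. Now
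$$2g_0'^2=\theta'^2-\theta'^2\cos2\theta,$$
$$2g_0''^2=\theta'^4+\theta''^2+(\theta'^4-\theta''^2)\cos2\theta+2\theta'^2\theta''\sin2\theta .$$
Each oscillating term has negligible expectation. To see this, apply (10) with $m=2$ and with $U$ equal to $\chi\gamma$ times the coefficient of the term. The remaining part, which carries the factor $1-\chi$, is a Gaussian tail.

The region $|z|>a/2$ also contributes negligibly to the other terms. On $|z|\le a/2$, the function $\theta''$ is bounded and
$$\theta'^2=a^2-z^2+b^2/S^2.$$
Here $b^2/S^2$ is bounded and tends to $\frac14$ pointwise. Thus $\mathbb E\theta'^2=a^2-\frac34+o(1)$ and $\mathrm{Var}(\theta'^2)=O(1)$. It follows that
$$\kappa(g)=\frac{(\mathbb E\theta'^2)^2+O(1)}{\mathbb E\theta'^2}+o(1)=2k+\frac54+o(1),$$
which is at most $2k+2$ for large $k$. ∎

## Appendix B. Missing Proofs from Section 3

### B.1. Proof of Lemma 8

On $\mathcal G=\mathcal G(R,\mu)$ we have $\sum l^2\hat g_l^2\le2R^2+1$. So every sequence in $\mathcal G$ has a subsequence that converges in the norm $(\sum(1+l)\hat g_l^2)^{1/2}$. The limit satisfies Assumptions 1 and 3, and it satisfies Assumption 2 by Fatou's lemma. Hence $\mathcal G$ is compact in $L^2(\gamma)$.

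Let $g\in\mathcal G$ and $l=\mathrm{GE}(g)\le K(\kappa)$. The signed measure $B\mapsto\mathbb E[H_l(z)\mathbf 1\{g(z)\in B\}]$ is non-zero. Its Fourier transform is continuous and conjugate symmetric, so it is non-zero at some positive rational $t_j$. Thus $\mathbb E[T(g)H_l]\ne0$ for $T=\cos(t_j\cdot)$ or $T=\sin(t_j\cdot)$. For both maps,
$$b_{T,l}=e^{-\sigma^2t_j^2/2}\,\mathbb E[T(g)H_l],$$
and this is a continuous function of $g\in L^2(\gamma)$.

The open sets $\{g:b_{T,l}\ne0\}$ with $1\le l\le K(\kappa)$ therefore cover $\mathcal G$. Take a finite subcover. The maximum of the corresponding $|b_{T,l}|$ is continuous and positive on $\mathcal G$, so it has a positive minimum $c_0$. ∎

### B.2. Analysis of Algorithm 1

**Proof of Lemma 9.** Write $b=b_{T,l}$ and $u=u^\star$, and note that $|b|\le1$. Constants $C$ depend only on $l$. Gaussian integration by parts and the Hermite expansion of $\mathbb E[T(y)\mid x]$ give, for a unit vector $v$,
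$$\mathbb E[T(y)H_l(\langle v,x\rangle)]=b\langle u,v\rangle^l,\qquad\mathbb E[T(y)G_l(v,x)]=\sqrt l\,b\langle u,v\rangle^{l-1}u. \tag{15}$$
In the same way, $\mathbb E[T(y)W_l]$ equals $\sqrt{l!}\,b\,u$ for odd $l$ and $\sqrt{l!}\,b\,uu^T$ for even $l$. Also $\mathbb E\langle e,G_l(v,x)\rangle^2\le C$ for every unit vector $e$.

Let $j=\lfloor(l-1)/2\rfloor$. Each entry of $W_l$ is a sum of $p^j$ terms $\pm\partial^\alpha\gamma_p/\gamma_p$ with $|\alpha|=l$, and each multi-index occurs at most $j!$ times. Terms with distinct multi-indices are orthogonal, and each has squared norm at most $l!$. So
$$\text{every entry of }W_l\text{ has second moment at most }Cp^j. \tag{16}$$

*Odd $l$.* We use the following observation. Let $X$ have mean $su$ and covariance at most $\tau^2I_p$, and let $\alpha\in[p^{-1/2},1]$. Then
$$|s|\ge2\alpha\tau\sqrt{p/\eta}\quad\Longrightarrow\quad\mathbb P\big[|\langle\mathrm{unit}(X),u\rangle|\ge\alpha/3\big]\ge1-2\eta. \tag{17}$$
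Indeed, by Chebyshev's inequality, with this probability both $|\langle X-su,u\rangle|\le|s|/2$ and $\|X-su\|\le|s|/(2\alpha)$.

For $l=1$, apply (17) with $\alpha=1$, $\eta=0.01$ and $\tau^2=C/m$.

For $l\ge3$, put $\alpha_t=\min(1,4^tp^{-1/4})$ and $\eta_t=2^{-t}/200$. We show inductively that $|\langle v_t,u\rangle|\ge\alpha_t/3$, with failure probability $2\eta_t$ at step $t$.

At $t=0$, (16) and rotation invariance allow $\tau^2=Cp^{(l-1)/2}/m$. The hypothesis of (17) then holds once $|b|\ge C\sqrt{p^{l/2}/m}$.

For $1\le t\le t_*$, the batch is fresh, so we may take $\tau^2=C2^t/m$. By (15) and the inductive hypothesis,
$$|s|\ge|b|(\alpha_{t-1}/3)^{l-1}\ge C^{-1}|b|\,\alpha_{t-1}4^tp^{-(l-2)/4},$$
whereas
$$2\alpha_t\tau\sqrt{p/\eta_t}\le C\alpha_{t-1}2^t\sqrt{p/m}.$$
Again $|b|\ge C\sqrt{p^{l/2}/m}$ suffices. Finally, $\alpha_{t_*}=1$ and $\sum_t2\eta_t\le0.02$.

*Even $l$.* Let $\omega=\sqrt p\,x/\|x\|$, which is independent of $\|x\|$. Write $W_l=\beta\,\omega\omega^T+\beta'I_p$, where $\beta,\beta'$ are polynomials in $\|x\|^2$ of degree at most $l$.

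Since $\mathbb E\omega_1^2\omega_2^2=p/(p+2)\ge\frac12$, applying (16) to an off-diagonal entry gives $\mathbb E\beta^2\le Cp^j$. A diagonal entry then gives $\mathbb E\beta'^2\le Cp^j$. Gaussian hypercontractivity gives $\mathbb E\beta^4\le Cp^{2j}$. Over the $m$ samples we therefore have
$$\mathbb E\max_i|\beta_i|\le Cp^{j/2}\sqrt{m/p}.$$
For $j\ge1$ this follows from the fourth moment bound and $m\ge p^2$. For $j=0$ it holds because $\beta=\|x\|^2/p$ has mean $1$ and variance $2/p$, and $m\ge p$.

Symmetrize with independent random signs $\varepsilon_i$ and condition on the norms $\|x_i\|$. For a fixed unit vector $e$, the variables $\varepsilon_iT(y_i)\langle e,\omega_i\rangle^2$ are independent, centered and sub-exponential with an absolute constant. Bernstein's inequality and a $\frac14$-net of the sphere give
$$\mathbb E\|M-\mathbb EM\|\le\frac Cm\,\mathbb E\Big[\Big(p\sum_i\beta_i^2\Big)^{1/2}+p\max_i|\beta_i|+\Big(\sum_i\beta_i'^2\Big)^{1/2}\Big]\le C\sqrt{p^{l/2}/m}.$$

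Let $s=\sqrt{l!}\,|b|$. With probability at least $0.99$, we have $\|M-\mathbb EM\|\le s/10$. Then one eigenvalue of $M$ has modulus at least $0.9s$, and all others have modulus at most $0.1s$. The leading unit eigenvector $e$ satisfies $\langle e,u\rangle^2\ge0.8$.

With probability at least $0.99$, we also have $\|w\|\le C\sqrt p\,|\langle w,e\rangle|$. The tangent of the angle between the output and the line through $e$ is then at most $C\sqrt p\,9^{-\ln m}\le C\sqrt p/m^2$. This gives the claim when $C_l$ is large. ∎

### B.3. Analysis of Algorithm 2

**Proof of Theorem 10.** By Corollary 6, $L\ge K(\kappa)$. If $C$ is large, then $J\ge J_0$. By Lemmas 8 and 9, with probability at least $0.98$ some candidate satisfies
$$|b_{T,l}|\,|\langle v_{T,l},u^\star\rangle|^l\ge c_1:=c_03^{-L}.$$

Given the candidates, each average in line 3 has mean $b_{T,l}\langle v_{T,l},u^\star\rangle^l$, by (15), and variance at most $1/m$. All $2JL$ averages lie within $c_1/3$ of their means, except with probability at most $18JL/(c_1^2m)\le0.01$. The chosen pair then satisfies $|b_{T,l}|\,|\langle v_{T,l},u^\star\rangle|^l\ge c_1/3$.

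Let $X$ be the average in line 4. By (15), its conditional mean is $su^\star$ with $|s|\ge c_1/3$. By Markov's inequality, $\|X-su^\star\|\le C'\sqrt{p/m}$ with probability at least $0.99$, where $C'$ depends only on $L$. Hence
$$d(\hat u,u^\star)\le\frac{2\|X-su^\star\|}{|s|}\le\frac{6C'}{c_1}\sqrt{\frac pm}\le\epsilon .$$

There are $2JL$ candidates. Each costs $O_\kappa(mp\ln m)$ operations, because $M$ can be applied to a vector without being formed. The explicit sample sizes follow from Corollary 6.

To reach probability $1-\delta$, run the algorithm with accuracy $\epsilon/3$ on $\lceil4\ln(1/\delta)\rceil$ independent samples. By Hoeffding's inequality, more than half of the outputs are accurate with probability at least $1-\delta$. Return an output around which the smallest $d$-ball containing more than half of the outputs has least radius. That radius is at most $2\epsilon/3$, and the ball contains an accurate output. So the error is at most $\epsilon$. ∎

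## Appendix C. Missing Proofs from Section 4

**Proof of Theorem 12.** We use the moment argument of Brennan et al. (2021). Let $P_u$ be the law (1) with index $u$, and let $P_0$ be the product of its $x$- and $y$-marginals, which does not depend on $u$. Put $D_u=dP_u/dP_0-1$. If $\gamma^{(\sigma)}$ denotes the noise density, then
$$X:=\|D_u\|^2_{L^2(P_0)}\le\int\sup_z\gamma^{(\sigma)}(y-g(z))\,dy<\infty,$$
since $g$ is bounded.

The Hermite expansion of $D_u$ is $\sum_{l\ge1}\mathbb E[H_l(z)\mid y]\,H_l(\langle u,x\rangle)$. The terms with $l<k$ vanish by the tower property. Hence $|\langle D_u,D_v\rangle|\le X|\langle u,v\rangle|^k$.

Fix a query $\phi$. Let $q_u$ and $q_0$ be its means under $P_u$ and $P_0$, and let $\mathcal V$ be its variance under $P_0$. Put $\Delta_u=q_u-q_0=\langle\phi-q_0,D_u\rangle$. For independent uniform unit vectors $u,v$ and an integer $s\ge1$, we have $\mathbb E\langle u,v\rangle^{2ks}\le(2ks/p)^{ks}$. The Cauchy–Schwarz inequality in the $2s$-fold tensor power of $L^2(P_0)$ gives
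$$\mathbb E_u\Delta_u^{2s}\le\mathcal V^s\big(\mathbb E_{u,v}\langle D_u,D_v\rangle^{2s}\big)^{1/2}\le\big(\mathcal VX(2ks/p)^{k/2}\big)^s .$$

If $q_0$ is not a valid answer under $P_u$, then
$$0<\mathcal V\le q_0(1-q_0)\le q_u(1-q_u)+|\Delta_u|<2n\Delta_u^2 .$$
By Markov's inequality, this has probability at most $(2nX(2ks/p)^{k/2})^s$. Take $s=\lceil\log_2(8Q)\rceil$. For small enough $c$, the probability is at most $2^{-s}\le1/(8Q)$.

Let the oracle answer $q_0$ whenever this is valid. Fix the randomness of the algorithm and consider the run in which every answer is $q_0$. With probability at least $7/8$ over $u^\star$, this is the actual run. Its output does not depend on $u^\star$, so it satisfies $|\langle\hat u,u^\star\rangle|\ge1/2$ with probability at most $4/p\le1/8$. ∎

**Proof of Corollary 13.** In each case there is a bounded link $g_0$ with $\mathrm{GE}(g_0)\ge k$ and $\kappa(g_0)\le\kappa$. In the first case it comes from the definition of $K$ and Lemma 4. In the second it comes from Theorem 5, and in the third from Remark 7.

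Center $g_0$ and scale it so that $\mathbb Eg_0'^2=\mu$. Then $\mathbb Eg_0''^2\le R^2$, and (2) gives $\mathbb Eg_0^2\le\mu/k\le1$. Adding a constant makes the second moment equal to one. These operations preserve the generative exponent, boundedness and smoothness. ∎
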